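# STRICTLY LFS FUNCTIONS AND UNIFORM PROPER EFFICIENCY IN CONVEX MULTI-OBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

*Summary.* Neralić and Zlobec asserted that an efficient point of a convex multi-objective program is properly efficient if all functions have locally flat surfaces (LFS) there. We show that this can fail at a nonsmooth minimizer of an objective. We find the largest class containing the linear functions for which the assertion holds, and call its members strictly LFS. Our main result makes the conclusion uniform: if the objectives are definable in an o-minimal structure (e.g., semialgebraic) and all functions are strictly LFS at the points of a compact set, then one trade-off constant serves all efficient points of that set. Definability cannot be omitted. We also describe the convex functions that admit such constants on bounded sets when combined with arbitrary linear objectives. A highway problem with nonlinear costs serves as an illustration.

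*Keywords:* multi-objective program, properly efficient solution, LFS function, uniform trade-off, o-minimal structure, polyhedral cone

*AMS classification:* 90C29, 90C25, 52A41

## 1. INTRODUCTION

An efficient point is properly efficient, in the sense of Geoffrion [5], if its ratios of gains to losses are bounded by some constant $\beta$. The two notions agree for linear programs [10]. Durier [3] proved that the two solution sets are closed and equal for locally polyhedral objectives without a common direction of recession. Equality was obtained for differentiable LFS functions in [20]. Neralić and Zlobec [15, Theorem 4.4] stated it for nonsmooth LFS functions, allowing also other convex constraints that satisfy a slackness condition. Related work obtains positive multipliers from qualifications that involve the objectives [12, 13], or finds the weakest constraint qualifications for various multiplier rules in smooth programs [7, 18]. Outside the locally polyhedral case, these results concern one point at a time and give no control of $\beta$ as the point varies.

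We improve the theorem of [15] in two directions.

First, we make its conclusion uniform. Suppose that the objectives are definable, and that the hypotheses of [15], with "strictly LFS" in place of "LFS" and a fixed splitting of the constraints, hold at the points of a compact set. Then one $\beta$ serves all efficient points of the set, and the multipliers can be chosen uniformly bounded (Theorem 4.4). No flatness is assumed outside the set. The proof rests on a geometric fact: the level surfaces of a definable convex function are flat in only finitely many directions. A sharp formula then gives $\beta$ in terms of directions and slopes (Theorem 4.3).

Second, without any definability, we determine which hypothesis is needed. The theorem of [15] is false as printed (Example 4.1), and passing to strictly LFS functions is the least possible repair (Corollary 5.4). The repair changes nothing for differentiable functions, or for functions that are LFS everywhere. At a given efficient point it suffices that one associated function be strictly LFS. This weaker condition is also necessary for the multiplier rule to survive the addition of two linear objectives (Theorem 5.2).

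Strictly LFS functions are introduced in Section 2 and flat directions are studied in Section 3. The main theorem is proved in Section 4. Section 5 contains the converse results and Section 6 the application.

## 2. LFS AND STRICTLY LFS FUNCTIONS

All objectives, constraints and functions denoted by $f$ are convex and finite on $\mathbb R^n$. We use standard convex analysis from [8, 16]. For $X\subset\mathbb R^n$, let $\operatorname{cone}X$ be the set of nonnegative combinations of elements of $X$, with $\operatorname{cone}\emptyset=\{0\}$, and let
$$X^\circ=\{u\colon u^Tx\le0\text{ for all }x\in X\}.$$

The cones $D_f^{\le}(x)$, $D_f^{<}(x)$, $D_f^{=}(x)$ consist of the directions $d$ for which $f(x+td)-f(x)$ is, respectively, nonpositive, negative, or zero for all small $t>0$. Put
$$S_f(x)=\{y\colon f(y)\le f(x)\},\qquad G_f(x)=\operatorname{cone}\partial f(x).$$
Then $D_f^\le(x)=\operatorname{cone}(S_f(x)-x)$ and, by [16, Corollary 23.7.1],
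$$G_f(x)\subset D_f^\le(x)^\circ,\quad\text{with equality if $x$ is not a minimizer of $f$.}\tag{2.1}$$

Four elementary facts will be used repeatedly. In the first two, $S$ is convex, $x\in S$ and $D=\operatorname{cone}(S-x)$.

- **(F1)** If $D$ is polyhedral, then $S$ and $x+D$ coincide near $x$. Indeed, $D$ has finitely many generators in $S-x$. By Carathéodory's theorem, every short vector of $D$ is a nonnegative combination of them with coefficient sum at most 1.
- **(F2)** If $x+2d\in S$, then $\operatorname{cone}(S-x-d)=D+\mathbb Rd$, because the left side contains $\pm d$.
- **(F3)** If $h\in\partial f(x)$, $f(y)\le f(x)$ and $h^T(y-x)=0$, then $f(y)=f(x)$ and $h\in\partial f(y)$.
- **(F4)** If $C$ is a polyhedral cone, $u\in C^\circ$ and $d\in\operatorname{ri}(C\cap u^\perp)$, then $u\in\operatorname{ri}(C^\circ\cap d^\perp)$. This is the duality between the faces of $C$ and $C^\circ$.

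**2.1. Definition** ([15, 17]). The function $f$ is *LFS at $x$* if either $D_f^<(x)\neq\emptyset$ and $D_f^\le(x)$ is polyhedral, or $D_f^<(x)=\emptyset$ and $D_f^=(x)$ is polyhedral and equal to $\{d\colon f'(x;d)=0\}$.

The second case occurs at the minimizers of $f$. There it says that $D_f^\le(x)$ is polyhedral and equal to $G_f(x)^\circ$.

**2.2. Definition.** A *frame* of $f$ at $x$ is a finite, possibly empty, set $H\subset\partial f(x)\setminus\{0\}$ such that $D_f^\le(x)=H^\circ$. We call $f$ *strictly LFS at $x$* if it has a frame at $x$.

For a frame $H$, the inclusion (2.1) gives
$$\operatorname{cone}H=G_f(x)=D_f^\le(x)^\circ.\tag{2.2}$$
Thus $f$ is strictly LFS at $x$ if, and only if, $D_f^\le(x)$ is polyhedral and $G_f(x)=D_f^\le(x)^\circ$. The last equality is the basic constraint qualification of [8]. In particular, strictly LFS functions are LFS.

**2.3. Proposition.** *Let $f$ be LFS at $x$. Then $f$ is strictly LFS at $x$ in each of the following cases:*

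(a) *$x$ is not a minimizer of $f$;*

(b) *$x$ is the only minimizer, or $f$ is differentiable at $x$;*

(c) *$f$ is LFS at all of its minimizers near $x$.*

*Hence $f$ is LFS everywhere if, and only if, it is strictly LFS everywhere.*

*Proof.* Case (a) follows from (2.1), so let $x$ be a minimizer and put $D=D_f^\le(x)$. At any minimizer $z$ where $f$ is LFS we have $\operatorname{cl}G_f(z)=D_f^\le(z)^\circ$, and therefore
$$\operatorname{ri}\big(D_f^\le(z)^\circ\big)\subset G_f(z).\tag{2.3}$$
In case (b), $D$ is $\{0\}$ or $\mathbb R^n$, so (2.3) with $z=x$ gives the claim.

In case (c), take $u\in D^\circ$. Choose $d\in\operatorname{ri}(D\cap u^\perp)$ so short that $x+2d$ is a minimizer and $f$ is LFS at $z=x+d$. By (F2), $D_f^\le(z)^\circ=D^\circ\cap d^\perp$. Hence $u\in G_f(z)$, by (F4) and (2.3). Since $f(z\pm d)=f(z)$, each $h\in\partial f(z)$ is orthogonal to $d$, and so belongs to $\partial f(x)$ by (F3). Thus $u\in G_f(x)$. □

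## 3. FLAT DIRECTIONS

Fix an o-minimal structure on the real field, and call a function *definable* if its graph belongs to the structure. Semialgebraic functions are always definable. By [19], one such structure contains all functions built from polynomials, $\exp$, $\log$, absolute values and finite maxima. We need the following properties; see [2, Chapters 1, 6, 7].

- Sets given by first-order formulas in definable data are definable.
- An infinite definable subset of $\mathbb R$ contains an open interval.
- A definable family of nonempty sets has a definable selection.
- A definable map on an open interval is $C^1$ outside a finite set.

**3.1. Definition.** A unit vector $a$ is a *flat direction* of $f$ at $y$ if $ta\in\partial f(y)$ for some $t>0$ and $f(y+v)=f(y)$ for all sufficiently short $v\perp a$.

The next result needs no LFS assumption.

**3.2. Theorem.** *The flat directions of a definable convex function, taken over all points of $\mathbb R^n$, form a finite set.*

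*Proof.* The set $W$ of triples $(a,y,t)$ as in Definition 3.1 is definable. Suppose that infinitely many vectors $a$ occur. Then some coordinate $a_i$ takes every value in an open interval $I$. Select a definable curve $(a(s),y(s),t(s))\in W$ with $a_i(s)=s$, $s\in I$. After shrinking $I$, the curve is $C^1$. Put $g(s)=t(s)a(s)$.

Fix $s\in I$. Since $\|a(\cdot)\|=1$, we have $\dot a(s)\perp a(s)$. So, for $v=\varepsilon\dot a(s)$ with a small fixed $\varepsilon>0$, flatness and (F3) give $g(s)\in\partial f(y(s)+v)$. By monotonicity of the subdifferential,
$$\big(g(\sigma)-g(s)\big)^T\big(y(\sigma)-y(s)-v\big)\ge0,\qquad\sigma\in I.$$
Divide by $\sigma-s>0$ and let $\sigma\downarrow s$. This yields
$$0\ge\dot g(s)^Tv=\varepsilon\,t(s)\,\|\dot a(s)\|^2,$$
which contradicts $\dot a_i(s)=1$. □

**3.3. Lemma.** *Let $f$ be LFS at a point $x$ that is not a minimizer. Then $f$ has a frame $H$ at $x$ such that, for each $h\in H$, the vector $h/\|h\|$ is a flat direction at points arbitrarily close to $x$.*

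*Proof.* Put $D=D_f^\le(x)$. The cone $G_f(x)=D^\circ$ is polyhedral, and it is pointed because $0\notin\partial f(x)$. Choose one subgradient on each of its extreme rays. These form a frame $H$.

For $h\in H$, the set $D\cap h^\perp$ is a facet of $D$, of dimension $n-1$. Let $y=x+d$, where $d$ is a short vector in the relative interior of this facet. By (F1), $y+v\in S_f(x)$ for all short $v\perp h$. Now (F3) gives $f(y+v)=f(y)=f(x)$ and $h\in\partial f(y)$. □

**3.4. Definition.** Let $A$ be a finite set of nonzero vectors and let $0<m\le M$. The function $f$ is *uniformly LFS* on a set $K$, with data $(A,m,M)$, if at every point of $K$ it has a frame contained in
$$[m,M]A=\{ta\colon a\in A,\ m\le t\le M\}.$$

Finitely many triples of data can be merged into one, by taking the union of the sets $A$, the least $m$ and the greatest $M$.

**3.5. Lemma.** *Let $f$ be strictly LFS at every point of a compact set $K$. Then $f$ is uniformly LFS on $K$ in each of the following cases:*

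(a) *$f$ is constant on $K$;*

(b) *only finitely many flat directions of $f$ occur in some neighbourhood of $K$.*

*Proof.* (a) The set $S=S_f(x)$ is the same for all $x\in K$. Let $H_x$ be a frame at $x$. By (F1), $S$ coincides with $x+H_x^\circ$ in an open ball $V_x$ about $x$. For $y\in K\cap V_x$, the cone $D_f^\le(y)$ is therefore the polar of
$$\{h\in H_x\colon h^T(y-x)=0\}.$$
By (F3), this set is a frame at $y$. Cover $K$ by finitely many balls $V_x$, let $A$ be the union of their frames, and take $m=M=1$.

(b) Part (a) applies to the compact set $K_0$ of those minimizers of $f$ that lie in $K$. On $K\setminus K_0$ use the frames of Lemma 3.3. Their elements have finitely many directions and bounded norms. It remains to bound the norms away from zero.

Suppose that $x_j\in K\setminus K_0$, $h_j\in\partial f(x_j)$ and $h_j\to0$. We may assume that $x_j\to x$, and then $x\in K_0$. Let $H$ be a frame at $x$ and let $p_j$ be the projection of $x_j$ onto $x+H^\circ$. Since $p_j\to x$, (F1) shows that $f(p_j)=f(x)$ for large $j$.

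By Hoffman's bound [9], the distance to a nonempty polyhedron is at most a constant $c>0$ times the largest violation of its inequalities. As $h^T(x_j-x)\le f(x_j)-f(x)$ for $h\in H$, we obtain
$$0<f(x_j)-f(x)\le h_j^T(x_j-p_j)\le c\,\|h_j\|\,\big(f(x_j)-f(x)\big).$$
Hence $\|h_j\|\ge1/c$ for large $j$, a contradiction. □

## 4. THE UNIFORM EQUIVALENCE OF EFFICIENCY AND PROPER EFFICIENCY

We study the convex program
$$\text{(MP)}\qquad\operatorname{Min}\{\Phi^k(x)\colon k\in Q\}\quad\text{s.t.}\quad f^i(x)\le0,\ i\in P,$$
with finite index sets and $q=|Q|\ge1$. Let $F$ be its feasible set. For $x^*\in F$, let $P(x^*)$ be the set of active indices and put
$$F_*=\{x\in F\colon\Phi^k(x)\le\Phi^k(x^*),\ k\in Q\}.$$
Three statements about $x^*$ are to be compared.

**(i)** $x^*$ is *efficient*, i.e., every objective is constant on $F_*$.

**(ii)** $x^*$ is *properly efficient*, i.e., for some *trade-off constant* $\beta>0$,
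$$\Phi^k(x^*)-\Phi^k(x)\le\beta\max_{s\in Q}\big(\Phi^s(x)-\Phi^s(x^*)\big)\quad\text{for all }x\in F,\ k\in Q.\tag{4.1}$$

**(iii)** There are $w_k>0$ and $\lambda_i\ge0$ such that
$$0\in\sum_{k\in Q}w_k\,\partial\Phi^k(x^*)+\sum_{i\in P(x^*)}\lambda_i\,\partial f^i(x^*).\tag{4.2}$$

Condition (4.1) is a restatement of Geoffrion's definition, with the same $\beta$. By his theorem [5], (ii) holds if, and only if, $x^*$ minimizes a positively weighted sum of the objectives on $F$. Hence (iii)⇒(ii)⇒(i) always, and (ii)⇔(iii) when there are no constraints.

Fix a partition $P=\mathscr L\cup R$. Following [15], put
$$R_*^==\{j\in R\colon f^j(x)=0\text{ for all }x\in F_*\}.$$
The assertion of [15, Theorem 4.4] is that (i)–(iii) are equivalent when $R_*^==\emptyset$ and the objectives and the constraints in $\mathscr L$ are LFS at $x^*$. It needs a correction.

**4.1. Example.** Take no constraints, $x^*=0\in\mathbb R^2$, and
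$$\Phi^1(x)=\sqrt{x_1^2+x_2^2}-x_1,\qquad\Phi^2(x)=x_2.$$
The function $\Phi^1$ is nonnegative and positively homogeneous, and it vanishes exactly on the ray $\{(t,0)\colon t\ge0\}$. So both objectives are LFS at $0$, and $0$ is efficient. At $x=(1,-t)$, $t>0$, the gain in $\Phi^2$ is $t$, while the loss in $\Phi^1$ is at most $t^2/2$. Thus (ii) and (iii) fail.

The argument in [15] identifies $D_f^\le(x^*)^\circ$ with $G_f(x^*)$. For $f=\Phi^1$ these sets are $\{u\colon u_1\le0\}$ and $\{u\colon u_1<0\}\cup\{0\}$.

Our aim is a common constant $\beta$. Compactness and definability alone do not provide one.

**4.2. Example.** For $\operatorname{Min}\{\|x\|_2,-x_1,-x_2\}$ on $\mathbb R^2$, statement (iii) holds at every point of the compact arc $\{(t,t^2)\colon0\le t\le1\}$. For $t>0$, short steps in the direction $(0,1)$ show that every trade-off constant at $(t,t^2)$ is at least $1/t$.

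For a finite set $A$ of nonzero vectors, consider all relations
$$-a_0=\sum_{j=1}^r\nu_ja_j,\qquad a_0,\dots,a_r\in A,\quad\nu_j>0,\quad a_1,\dots,a_r\text{ linearly independent}.\tag{4.3}$$
There are finitely many of them. Let $\kappa(A)$ be the largest sum $\nu_1+\dots+\nu_r$, with $\kappa(A)=1$ if there is no relation. This is a variant of the circuit imbalance measures used in linear programming [4].

**4.3. Theorem.** *Let $x^*$ be a feasible point of the convex program* (MP) *with $R_*^==\emptyset$. Assume that the objectives and the active constraints in $\mathscr L$ are strictly LFS at $x^*$. Choose $(A,m,M)$ so that each of them has a frame at $x^*$ in $[m,M]A$, and put*
$$\beta=\kappa(A)\,M/m.\tag{4.4}$$
*Then* (i), (ii), (iii) *are equivalent to one another and to each of the following:*

(ii)$_\beta$ *Inequality* (4.1) *holds with this $\beta$.*

(iii)$_\beta$ *System* (4.2) *has a solution with all $w_k\ge1$, $\lambda_i\ge 0$ and $\sum_kw_k+\sum_i\lambda_i\le q(1+\beta)$.*

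*For any data $(A,m,M)$ admitting a relation* (4.3), *the constant in* (ii)$_\beta$ *is the best possible.*

*Proof.* Each of the statements implies (i). So, for the equivalence, we assume (i) and prove (ii)$_\beta$ and (iii)$_\beta$.

*Step 1: $x^*$ remains efficient when the constraints in $R$ are deleted.* Since $R_*^==\emptyset$, averaging gives $z\in F_*$ with $f^j(z)<0$ for all $j\in R$. If some $y$ satisfied the constraints in $\mathscr L$ and dominated $x^*$, then $z+t(y-z)$ would lie in $F$ and dominate $x^*$ for small $t>0$.

*Step 2: one short relation for each objective.* Let $H$ be the union of the chosen frames, and let $H_k$ be the frame of $\Phi^k$. We claim that for each $k\in Q$ there is a relation
$$g+\sum_{j=1}^r\mu_jh_j=0,\qquad g\in\partial\Phi^k(x^*),\quad h_j\in H,\quad\mu_j>0,\quad\sum_j\mu_j\le\beta.\tag{4.5}$$
If $0\in\partial\Phi^k(x^*)$, take $g=0$ and $r=0$.

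Otherwise $H_k\ne\emptyset$, by (2.2). Suppose that $-g\notin\operatorname{cone}H$ for every $g\in H_k$. Farkas' lemma gives vectors $d_g\in H^\circ$ with $g^Td_g<0$. Their sum $d$ lies in $H^\circ$ and satisfies $g^Td<0$ for all $g\in H_k$. Every subgradient of $\Phi^k$ at $x^*$ is a nonzero element of $\operatorname{cone}H_k$, so $(\Phi^k)'(x^*;d)<0$. Since $d\in H^\circ$, no objective and no active constraint in $\mathscr L$ increases along short steps in the direction $d$. This contradicts Step 1.

Hence $-g\in\operatorname{cone}H$ for some $g\in H_k$. By Carathéodory's theorem, $-g=\sum_j\mu_jh_j$ with linearly independent $h_j\in H$ and $\mu_j>0$. Write $g=t_0a_0$ and $h_j=t_ja_j$, where $a_j\in A$ and $t_j\in[m,M]$. Then (4.3) holds with $\nu_j=\mu_jt_j/t_0$. So $\sum_j\mu_j\le\kappa(A)M/m$, which proves the claim.

*Step 3: the estimates.* Let $x\in F$ and let $\ell$ be the maximum in (4.1). By efficiency, $\ell\ge0$. Each $h\in H$ is a subgradient of an objective or of an active constraint, so $h^T(x-x^*)\le\ell$. Therefore
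$$\Phi^k(x^*)-\Phi^k(x)\le-g^T(x-x^*)=\sum_j\mu_jh_j^T(x-x^*)\le\beta\ell.$$
This is (ii)$_\beta$. Now add the $q$ relations (4.5), and collect the subgradients of each function using convexity of its subdifferential. This gives (iii)$_\beta$.

*Step 4: sharpness.* Take a relation (4.3) that attains $\kappa(A)$, and the unconstrained program
$$\operatorname{Min}\{Ma_0^Tx,\ ma_1^Tx,\dots,ma_r^Tx\}.$$
The origin satisfies (iii). At a point $x$ with $a_1^Tx=\dots=a_r^Tx=1$, the first objective gains $M\kappa(A)$ and each of the others loses $m$. □

We can now prove the main result.

**4.4. Theorem.** *Let the objectives of the convex program* (MP) *be definable, and let $K\subset F$ be compact. Assume that, at every point of $K$, the objectives and the active constraints in $\mathscr L$ are strictly LFS. Then there is a single number $\beta>0$ such that* (i), (ii)$_\beta$ *and* (iii)$_\beta$ *are equivalent at every $x^*\in K$ with $R_*^==\emptyset$. This number does not depend on the constraints in $R$.*

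*Proof.* By Theorem 3.2 and Lemma 3.5(b), each objective is uniformly LFS on $K$. By Lemma 3.5(a), each $f^i$, $i\in\mathscr L$, is uniformly LFS on the compact set $\{x\in K\colon f^i(x)=0\}$. Merge these finitely many data and apply Theorem 4.3. □

The constraints need not be definable. For the objectives this assumption cannot be omitted, even if they are LFS everywhere.

**4.5. Example.** On $\mathbb R^2$ let $f_0(x)=\exp\max\{x_1,x_2\}$. For $j\ge1$ put
$$z_j=\Big(\frac1j,\frac1j\Big),\qquad g_j=\frac{e^{1/j}}{j+1}\,(j,1),\qquad l_j(x)=f_0(z_j)+g_j^T(x-z_j).$$
The convex function $f_0-l_j$ is nonnegative and vanishes only at $z_j$. Hence the sets $C_j=\{x\colon f_0(x)\le l_j(x)+\varepsilon_j\}$ shrink to $z_j$ as $\varepsilon_j\downarrow0$.

Choose disjoint open intervals $J_j\subset(1,3)$ containing $e^{1/j}$. Then choose $\varepsilon_j\in(0,1)$ so that both $f_0$ and $l_j+\varepsilon_j$ map $C_j$ into $J_j$. The function
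$$f=\sup\{f_0,\ l_1+\varepsilon_1,\ l_2+\varepsilon_2,\dots\}$$
is convex and finite.

If $f_0(x)\le\tau<l_j(x)+\varepsilon_j$, then $x\in C_j$ and $\tau\in J_j$. So, for $\tau>0$, the set $\{f\le\tau\}$ is the quadrant $\{f_0\le\tau\}$ cut by at most one half-plane, and it is uncut for $\tau\le1$. Thus $f$ has polyhedral sublevel sets and no minimizer, and it is LFS everywhere.

The sets $C_j$ are disjoint, so $f=l_j+\varepsilon_j$ near $z_j$. In the program $\operatorname{Min}\{f,-x_1,-x_2\}$, each $z_j$ therefore satisfies (iii). A short step in the direction $(0,1)$ shows that its trade-off constant is at least $(j+1)/e$, although the sequence $(z_j)$ is bounded.

**4.6. Corollary.** *Let all functions in* (MP) *be LFS, in the sense of Definition* 2.1, *at every point of $\mathbb R^n$. Then* (i)–(iii) *are equivalent at every feasible point. If the objectives are also definable, then every bounded set of efficient points has a common trade-off constant, and the efficient set is closed.*

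*Proof.* Use Proposition 2.3 and Theorems 4.3 and 4.4, with $R=\emptyset$ and with $K$ the intersection of $F$ and a closed ball. For a fixed $\beta$, inequality (4.1) is preserved under limits in $x^*$, which gives closedness. □

*Remark.* Suppose, in addition, that $F$ is bounded, and take $\beta$ from Theorem 4.4 with $K=F$. For $0\le\rho\le1/(q(1+\beta))$, replacing each $\Phi^k$ by $\Phi^k+\rho\sum_s\Phi^s$ leaves the whole efficient set unchanged. Indeed, for $w$ as in (iii)$_\beta$, the weights $w_k-\rho(1+q\rho)^{-1}\sum_sw_s$ are positive, and they combine the new objectives into $\sum_kw_k\Phi^k$. Conversely, a dominated point remains dominated.

## 5. THE GENERAL CASE

We now ask what happens without the strict LFS property. As in Gould and Tolle [6], we judge a hypothesis by testing it against a family of objectives. The geometric tool is a form of the characterizations of polyhedral cones due to Mirkil [14] and Klee [11]. We include a proof, since the cone $D$ below is not assumed to be closed.

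**5.1. Lemma.** *Let $D$ and $G$ be convex cones containing $0$. If*
$$(D\cap b^\perp)^\circ=G+\mathbb Rb\quad\text{for every }b\in G,\tag{5.1}$$
*then $D$ is polyhedral and $G=D^\circ$.*

*Proof.* The choice $b=0$ gives $G=D^\circ$. Moreover, $G_b=G+\mathbb Rb$ is closed for every $b\in G$. We show that any convex cone $G$ with this closedness property is polyhedral, by induction on the codimension of its lineality space $L$.

The case $G=L$ is trivial. Otherwise let $b$ be a unit vector of the closed pointed cone $C=G\cap L^\perp$. The cone $G_b$ has a larger lineality space. It inherits the closedness property, because
$$G_b+\mathbb R(c+tb)=G+\mathbb R(b+c),\qquad c\in G,\ t\in\mathbb R.$$
So $G_b$ is polyhedral. By (F1) and (F2), $G$ and $G_b$ coincide in an open neighbourhood $V_b$ of $b$.

For $e\in C\cap V_b$ we then have $e\pm\varepsilon b\in C$ for small $\varepsilon>0$. Hence no unit vector in $V_b$, other than $b$, spans an extreme ray of $C$. By compactness, $C$ has finitely many extreme rays, so $G=L+C$ is polyhedral.

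Finally, let $d\in G^\circ$ and choose $b\in\operatorname{ri}(G\cap d^\perp)$. By (F4) and (5.1), $d$ lies in the relative interior of $G^\circ\cap b^\perp=\operatorname{cl}(D\cap b^\perp)$. Hence $d\in D$, and $D=G^\circ$ is polyhedral. □

Suppose that $f$ is not strictly LFS at $x^*$, and put $D=D_f^\le(x^*)$, $G=G_f(x^*)$. The inclusion $\supset$ in (5.1) holds by (2.1). So the lemma supplies vectors
$$b\in G,\qquad u\in(D\cap b^\perp)^\circ\setminus(G+\mathbb Rb).\tag{5.2}$$

**5.2. Theorem.** *Let $x^*$ be an efficient point of the convex program* (MP), *and put*
$$\psi(x)=\max\{\Phi^k(x)-\Phi^k(x^*),\ k\in Q;\ \ f^i(x),\ i\in P\}.$$
*The following are equivalent:*

(a) *$\psi$ is strictly LFS at $x^*$.*

(b) *Statements* (i)–(iii) *are equivalent at $x^*$ in* (MP), *and in every program obtained from it by adding finitely many objectives and constraints that are strictly LFS at $x^*$ and keep $x^*$ feasible.*

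(c) *The implication* (i)⇒(iii) *holds at $x^*$ in every program obtained from* (MP) *by adding two linear objectives.*

*Proof.* We have $S_\psi(x^*)=F_*$. By the rule for the subdifferential of a maximum,
$$G_\psi(x^*)=\sum_{k\in Q}G_{\Phi^k}(x^*)+\sum_{i\in P(x^*)}G_{f^i}(x^*).\tag{5.3}$$

(a)⇒(b). A finite maximum of strictly LFS functions is strictly LFS, since the union of the frames of the active functions is a frame. So the enlarged program again satisfies (a), and it is enough to derive (iii) from (a) and (i).

By the Charnes–Cooper observation [1], $x^*$ minimizes $\sum_k\Phi^k$ on $F_*$. Hence there are $h^k\in\partial\Phi^k(x^*)$ with
$$-\sum_kh^k\in D_\psi^\le(x^*)^\circ=G_\psi(x^*).$$
Using (5.3) and collecting subgradients, as in [15], we obtain (4.2) with all $w_k\ge1$.

(b)⇒(c) is immediate.

(c)⇒(a). Suppose that (a) fails. Take $b,u$ as in (5.2) for $f=\psi$, and add the objectives $-b^Tx$ and $-u^Tx$. Let $x$ be feasible and no worse than $x^*$ in any objective, and put $d=x-x^*$. Then $d\in D$, $b^Td\ge0$ and $u^Td\ge0$. Since $b\in D^\circ$, we get $b^Td=0$, and then $u^Td=0$. The original objectives are constant on $F_*$. So $x^*$ is efficient in the enlarged program. Statement (iii) for that program and (5.3) give $u\in G+\mathbb Rb$, a contradiction. □

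**5.3. Example.** Condition (a) can hold when no function of the program is LFS. Consider
$$\operatorname{Min}\{(x_1-4)^2+x_2^2,\ x_1^2+(x_2-4)^2\}\quad\text{s.t.}\quad x_1^2+x_2^2\le2$$
at $x^*=(1,1)$. The gradients $(-6,2)$, $(2,-6)$, $(2,2)$ positively span $\mathbb R^2$. Hence $F_*=\{x^*\}$, and the gradients form a frame of $\psi$. None of the three functions is LFS at $x^*$, and $R_*^=\ne\emptyset$ for $R=P$.

Also, one linear objective is not enough in (c). Take no constraints, let the only objective be the distance to the unit disc, and let $x^*=(1,0)$. The subdifferential at $x^*$ is the segment $[0,x^*]$. If $x^*$ remains efficient after $c^Tx$ is added, then $c=-\tau x^*$ with $\tau\ge0$, so (iii) holds. Yet the cone of nonincrease is not polyhedral.

**5.4. Corollary.** *A convex function $f$ is strictly LFS at $x^*$ if, and only if,* (i)⇒(ii) *holds at $x^*$ in each unconstrained program*
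$$\operatorname{Min}\{f(x),\,-b^Tx,\,-u^Tx\},\qquad b,u\in\mathbb R^n.$$
*Consequently, $f$ is LFS everywhere if, and only if, the efficient and properly efficient sets coincide in all these programs.*

*Proof.* If $f$ is strictly LFS at $x^*$, use Theorem 4.3. Otherwise take $b,u$ from (5.2). As in the preceding proof, a point $x$ that is no worse than $x^*$ satisfies $b^T(x-x^*)=u^T(x-x^*)=0$.

If $x^*$ minimizes $f$, then also $f(x)=f(x^*)$. If it does not, then (2.1) forces $b\ne0$. So $b$ is a positive multiple of a subgradient, and (F3) again gives $f(x)=f(x^*)$. Thus $x^*$ is efficient. Since $u\notin G+\mathbb Rb$, statement (iii) fails, and with it (ii). The last assertion follows from Proposition 2.3. □

The uniform conclusion has a converse too, and the functions that admit it can be written down.

**5.5. Theorem.** *For a convex function $f$ on $\mathbb R^n$, the following are equivalent:*

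(a) *$f$ is uniformly LFS on every compact set.*

(b) *In every unconstrained program whose objectives are $f$ and finitely many linear functions, each bounded set of efficient points has a common trade-off constant.*

(c) *On every ball, $f$ has a representation*
$$f(x)=\max\{c,\ \varphi_1(a_1^Tx),\dots,\varphi_r(a_r^Tx)\},\tag{5.4}$$
*where $c\in\mathbb R$, $r\ge0$, $a_j\ne0$, and the $\varphi_j$ are convex functions on $\mathbb R$ with all slopes in some interval $[m,M]\subset(0,\infty)$.*

*If $f$ is definable, these statements hold if, and only if, $f$ is LFS everywhere.*

*Proof.* (a)⇒(b) follows from Theorem 4.3.

(b)⇒(a). By Corollary 5.4, $f$ is strictly LFS everywhere. In view of Lemma 3.5(b), it suffices to exclude a sequence of distinct flat directions $a_j$ at points $y_j$ of a bounded set.

Given such a sequence, we may assume that $a_j\to a$ and $a_j\ne\pm a$. Complete $e_1=a$ to an orthonormal basis. After passing to a subsequence, changing signs and renumbering $e_2,\dots,e_n$, we have
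$$a_j=\sum_{i=1}^p\gamma_{ij}e_i,\qquad\gamma_{ij}>0,\quad p\ge2,\quad\gamma_{pj}\to0.$$
Each $y_j$ satisfies (iii) in the program $\operatorname{Min}\{f(x),-e_1^Tx,\dots,-e_p^Tx\}$.

By flatness, all subgradients of $f$ at $y_j$ are multiples of $a_j$. Their norms are at most some $L$ independent of $j$. A step $te_p$ from $y_j$ thus gains $t$ in the last objective, while the largest loss is at most $L\gamma_{pj}t+o(t)$. So the trade-off constant at $y_j$ is at least $1/(L\gamma_{pj})$, which contradicts (b).

(a)⇒(c). Let $(A,m,M)$ be data for a closed ball $B$, and put $c=\min_Bf$. For $a\in A$ define
$$\varphi_a(s)=\sup\{f(y)+t(s-a^Ty)\colon y\in B,\ t\in[m,M],\ ta\in\partial f(y)\},$$
omitting those $a$ for which the set is empty. Each $\varphi_a$ is finite and convex, has slopes in $[m,M]$, and satisfies $\varphi_a(a^Tx)\le f(x)$. If $x\in B$ is not a minimizer of $f$, its frame is nonempty, so equality holds for some $a$. If $x\in B$ is a minimizer, then $f(x)=c$.

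(c)⇒(a). Let $x$ be an interior point of a ball on which (5.4) holds. The $\varphi_j$ are strictly increasing, so $D_f^\le(x)$ is given by the inequalities $a_j^Td\le0$ for the active indices $j$. For these indices choose $t_j\in\partial\varphi_j(a_j^Tx)\subset[m,M]$. The vectors $t_ja_j$ form a frame.

Finally, (a) implies that $f$ is LFS everywhere. For definable $f$, the converse follows from Proposition 2.3, Theorem 3.2 and Lemma 3.5(b). □

## 6. AN APPLICATION

The discretized highway model of [15] has polyhedral objectives. Formula (4.4) also covers nonlinear costs, and it gives a constant that is independent of the terrain.

**6.1. Example.** Let $c_1,\dots,c_N$ be the heights of a terrain and $x_1,\dots,x_N$ those of a road, with fixed end heights $x_0$ and $x_{N+1}$. We minimize the cost of the worst cut, the cost of the worst fill, and a penalty on the steepest grade:
$$\Phi^1=\max\{0,\max_i\varphi_i(c_i-x_i)\},\qquad\Phi^2=\max\{0,\max_i\chi_i(x_i-c_i)\},$$
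$$\Phi^3=\max_{0\le i\le N}\omega(|x_{i+1}-x_i|).$$
Here $\varphi_i,\chi_i,\omega$ are convex on $\mathbb R$, vanish at $0$, and have slopes in $[m,M]\subset(0,\infty)$. The constraints are arbitrary bounds on the $x_i$ and on the differences $x_{i+1}-x_i$. We multiply each constraint by $m$.

The objectives have the form (5.4) on all of $\mathbb R^N$. Hence every function of the program has, at every point, a frame in $[m,M]A$, where
$$A=\{\pm e_i\colon1\le i\le N\}\cup\{\pm(e_{i+1}-e_i)\colon1\le i<N\}$$
and the $e_i$ are the coordinate vectors. The matrix with these columns is totally unimodular. By Cramer's rule, every coefficient in (4.3) equals 1, so $\kappa(A)\le N$. By Theorem 4.3, every efficient road is properly efficient with
$$\beta=NM/m,$$
whatever the terrain and the bounds.

**6.2. Numerical example.** The linear growth in $N$ cannot be avoided. Let $N$ be odd and $x_0=x_{N+1}=0$. Let all cost functions be the identity, impose no bounds, and take $c_i=\min\{i,N+1-i\}$. Put $p=(N+1)/2$.

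Every road satisfies $x_p\le p\,\Phi^3(x)$, and hence $\Phi^1+p\,\Phi^3\ge p$. Also $\Phi^2\ge0$. The road $x^*=c/2$ has the objective values $(p/2,\,0,\,1/2)$, so it is efficient. The road $x=c$ has the values $(0,0,1)$. Every trade-off constant at $x^*$ is therefore at least $(N+1)/2$, while Example 6.1 guarantees the constant $N$.
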